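\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{Self-attention cannot replace recurrence at equal width:\\ an unconditional separation for the delta rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large sequence models now combine recurrence with self-attention, on the premise that each does something the other cannot. Recurrence is known to be no substitute for attention. For general multi-layer softmax networks, the converse has rested on conjectures such as $\mathsf{TC}^0\neq\mathsf{NC}^1$. We prove an unconditional converse for the delta rule, the recurrence used in DeltaNet and in current hybrid language models. For every depth $L$ there is an $\varepsilon>0$ such that no $L$-layer causal Transformer of width $d^{1+\varepsilon}$ and logarithmic precision approximates a single delta-rule head of dimension $d$. On an explicit input distribution, its mean squared error is asymptotically no better than that of predicting zero. The bound allows arbitrary weights, positional encodings and feed-forward blocks, and it survives the addition of LSTM, linear attention and Mamba-2 layers. It is sharp in depth, since $L+1$ attention layers of width $O(d)$ succeed on the same inputs. The argument also shows that, at near-linear width, the error of vector-valued in-context least squares can at best be squared by each added layer.
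\end{abstract}

\section{Introduction}\label{intro}

Events in a sequence depend on earlier events, which depend on still earlier ones. A neural network has two means of following such chains. With \emph{recurrence}, the result of one time step is available to the next. With \emph{self-attention} \cite{bahdanau,vaswani}, each time step consults the entire past directly.

Recurrence alone handles long delays poorly \cite{bengio}. Kerg et al.\ \cite{kerg} studied networks that have both mechanisms, and argued that gradient propagation in them is governed by the \emph{dependency depth}, the number of links in a chain, rather than by the elapsed time. In their analysis, attention carries the signal and recurrence saves resources. This leaves a basic question. If full attention is affordable, is recurrence needed at all?

Hybrid language models are designed on the belief that it is \cite{olmo}. One half of their justification is a theorem: a bounded recurrent state cannot support the recall that one attention layer provides \cite{bhattamishra}. The other half is conditional. To our knowledge, no recurrent layer in practical use has been proved to be out of reach of general log-precision softmax Transformers of every fixed depth, even when their width is limited to that of the recurrent layer.

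This paper gives such a proof. We show that \emph{one delta-rule layer cannot be approximated by any fixed number of causal attention layers, unless these are polynomially wider}. Behind the result is an exact exchange rate between the two mechanisms. \emph{One recurrent layer follows a chain of dependency depth $m$, while attention at comparable width needs $\lfloor\log_2 m\rfloor+1$ layers.} The exponent of the width gap decreases rapidly with depth, and we do not settle the corresponding question for recurrences with a vector state, such as the LSTM.

Section \ref{background} reviews earlier work. Section \ref{theory} defines the models and states the lower bound, and Section \ref{doubling} gives the construction that matches it. Section \ref{consequences} draws consequences for in-context regression and hybrid models, and Section \ref{analysis} examines the scope of the results. All proofs are in the Appendix.

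\section{Background}\label{background}

The delta rule \cite{widrow} became a sequence layer in the work of Schlag et al.\ \cite{schlag}, and was scaled up as DeltaNet and Gated DeltaNet \cite{yang24,yang25}. Its advantage over attention is usually explained through circuit complexity. Log-precision Transformers and diagonal state-space models lie in $\mathsf{TC}^0$ \cite{ms,illusion}, whereas suitable delta-rule networks solve $\mathsf{NC}^1$-complete problems \cite{grazzi,olmo}. This gives a separation provided that the two classes differ.

Unconditional lower bounds on tasks that are easy for recurrence are known for restricted competitors. These include hard attention \cite{hahn}, a single softmax layer \cite{bhattamishra,kozachinskiy}, and multi-layer state-space models \cite{zubic}. Sanford et al.\ \cite{sanford} showed that attention follows $m$ pointers in about $\log_2 m$ layers by doubling, and that logarithmic depth is necessary under a conjecture on massively parallel computation.

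Closest to our work is that of Chen, Peng and Wu \cite{cpw}, who proved the first unconditional lower bound for general multi-layer causal Transformers. For a composition task on $T$ tokens, $L$ layers need $T^{2^{-4L}}$ bits per token. Ye et al.\ \cite{ye} extended their method to show that linear attention layers cannot replace full attention layers, which is the direction opposite to ours. We take two ideas from \cite{cpw}: blocks that shrink towards the end of the sequence, and a product set of suffixes on which many prefixes are indistinguishable. Their bound does not separate recurrence from attention at equal width, because it is far below the memory that a recurrent network needs for their task. Our bound must exceed both the width of the recurrent layer and the length of the sequence, and it must hold for a task on which doubling is possible. We also use conditionally independent copies of random variables, a device familiar from information theory \cite{zy}.

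\section{Theoretical analysis of depth and width}\label{theory}

A delta-rule head of dimension $d$ reads tokens $(q_t,k_t,v_t)\in(\R^d)^3$ with $\|k_t\|=1$. Starting from $S_0=0$, it computes
\begin{align}
S_t=S_{t-1}+\beta\,(v_t-S_{t-1}k_t)\,k_t^\top,\qquad o_t=S_tq_t. \label{delta}
\end{align}
We keep the step size $\beta\in(0,2]$ constant, so our lower bound also applies to variants with gates or input-dependent steps. A layer with $H$ heads concatenates $H$ such outputs and has width $Hd$.

Writing $S_t=\sum_{s\le t}u_sk_s^\top$ turns \eqref{delta} into
\begin{align}
u_t=\beta\Big(v_t-\sum_{s<t}\langle k_s,k_t\rangle\,u_s\Big),\qquad o_t=\sum_{s\le t}\langle k_s,q_t\rangle\,u_s. \label{feedback}
\end{align}
The layer is thus a linear counterpart of the self-attentive recurrent networks of \cite{kerg}: each new memory is computed by attending to the earlier memories \emph{of the same layer}. Deleting the first sum leaves linear attention \cite{katharopoulos}, which has a state of the same size. We ask what it costs to do without that sum.

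\subsection{Preliminaries}

We compare \eqref{delta} with a broad class of networks. A layer has \emph{bandwidth $B$} if it maps states $h_1,\dots,h_T$ to $h_1',\dots,h_T'$ by
\begin{align}
c_{t,0}=0,\qquad c_{t,s}=f_{t,s}(c_{t,s-1},h_t,h_s)\in\{0,1\}^B\quad(1\le s\le t),\qquad h_t'=g_t(h_t,c_{t,t}). \label{layer}
\end{align}
In words, each position makes its own pass over the past with a $B$-bit accumulator. States are real vectors of any dimension, and $f_{t,s}$ and $g_t$ are arbitrary Borel maps. A \emph{stack} is a composition of such layers. Its initial states are the tokens, and its output $\hat o$ is any Borel function of the final state at position $T$.

At width $D$, with $p$-bit accumulators, each of the following layers has bandwidth $O(Dp)$.
\begin{itemize}
\item Multi-head causal softmax attention, with any scores, masks and positional encodings, followed by any feed-forward block. The accumulator holds the numerator, denominator and running maximum of each head. Sums may be rounded from left to right. They may also be exact sums of $p$-bit fixed-point terms, in which case $p$ is replaced by $p+\log_2T$.
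\item Linear attention and Mamba-2 \cite{mamba2}, with any key dimension, evaluated in the form $c\leftarrow\lambda_sc+\langle q_t,k_s\rangle v_s$.
\item Any recurrent layer whose state consists of $O(D)$ numbers. This covers LSTMs, GRUs, and the screened networks of \cite{kerg} with a fixed number of memory slots.
\end{itemize}

{\bf Definitions:}
\begin{itemize}
\item A \emph{chain input of depth $m$} consists of blocks numbered $m,m-1,\dots,0$, in this order. For $j\ge1$, the tokens of block $j$ are functions of a random variable $X_j$, and $X_1,\dots,X_m$ are independent. Block $0$ is one fixed token. Block $j<m$ has $n_j$ tokens, and block $m$ may have any fixed length.
\item A \emph{frame} is a matrix with orthonormal columns. In a \emph{frame chain}, $1=n_0=n_1\le n_2\le\dots\le n_m=n_{m+1}$, and $X_j$ is a uniformly random $n_{j+1}\times n_j$ frame. Its \emph{target} is the unit vector $y=X_mX_{m-1}\cdots X_1$.
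\end{itemize}

To present a frame chain to the delta rule, take $m\ge2$ and mutually orthogonal subspaces $E_1,\dots,E_m$ of $\R^d$, where $E_j$ has orthonormal basis $e_{j,1},\dots,e_{j,n_j}$. View $X_j$ as a map $E_j\to E_{j+1}$ for $j<m$, and $X_m$ as a map from $E_m$ into the value space. The $i$-th token of block $j$ is
\begin{align}
(k,v)=\begin{cases}(e_{m,i},\ X_me_{m,i})&j=m,\\ \big((e_{j,i}-X_je_{j,i})/\sqrt2,\ 0\big)&1\le j<m,\\ (e_{m,1},\ 0)&j=0,\end{cases} \label{tokens}
\end{align}
and every query is $e_{1,1}$. To reach a prescribed length $T$, we begin block $m$ with copies of the fixed token $(e_{m,1},0)$.

\begin{proposition}\label{computes}
On the input \eqref{tokens}, the delta rule outputs $o_T=2(\beta/2)^m\,y$. (Proof in Appendix \ref{app-prelim}.)
\end{proposition}

{\bf Intuition:} Each block passes on a fraction $\beta/2$ of the signal, whatever its length. The Jacobian of $o_T$ with respect to the values $X_me_{m,i}$ likewise has norm $2(\beta/2)^m$. This is the favourable regime of \cite{kerg}, in which the dependency depth is bounded and gradients do not vanish with $T$.

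\subsection{General chain case}

Our main tool concerns arbitrary chain inputs. It produces many versions of the input that share their first block, together with a record from which the output on every version can be read off. The record reveals little about that first block. We write $X_{\ge j}=(X_j,\dots,X_m)$, and $I$ for mutual information.

\begin{proposition}\label{cone}
Let $L\ge1$ and $m=2^L$. Let $R_0=1$, let $R_1\ge\dots\ge R_{m-1}$ be positive integers, and put $n_0=1$ and $n_{j+1}=R_jn_j$ for $j<m$. Fix a chain input with these block lengths and a stack of $L$ layers of bandwidth $B$. There are random variables $W_1,\dots,W_m$ and copies $X_j^1,\dots,X_j^{R_j}$, for $1\le j<m$, with the following properties.
\begin{enumerate}
\item[(a)] Given $(W_j,X_{>j})$, the copies of $X_j$ are independent, and each has the conditional law of $X_j$.
\item[(b)] For every index tuple $a$, the input $x(a)=(X_1^{a_1},\dots,X_{m-1}^{a_{m-1}},X_m)$ has the law of $(X_1,\dots,X_m)$.
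\item[(c)] Almost surely, $W_m$ determines all the copies and the output of the stack on every $x(a)$.
\item[(d)] $W_1$ is constant, and $I(W_j;X_{\ge j})\le mLB\,n_{j-1}$ for $2\le j\le m$.
\end{enumerate}
(Proof in Appendix \ref{app-cone}.)
\end{proposition}

{\bf Intuition:} We arrange that, given the record, the state of block $i$ after $r$ layers depends only on the choice of copies in blocks $i,\dots,i+2^r-1$. Suppose this holds after $r-1$ layers, and consider block $g=i+2^{r-1}$. The queries of block $i$ do not depend on the choice made in block $g$. Neither does anything that precedes block $g$. So the accumulators of block $i$, at the moment they reach block $g$, are the same for all $R_g$ choices. One record entry serves $R_g$ different inputs, and this saving pays for the bandwidth.

\subsection{Delta rule case}

Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers, and set
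\[
\varepsilon_L=\frac1{F_{2^L+1}-1},\qquad\text{so that}\qquad\varepsilon_1=1,\quad\varepsilon_2=\tfrac14,\quad\varepsilon_3=\tfrac1{33}.
\]

\begin{theorem}\label{main}
For every $L\ge1$ there is a constant $C_L$ with the following property. Let $H\ge1$ and $T\ge d\ge2^{1+1/\varepsilon_L}$. There is a distribution on sequences of length $T$, consisting of an independent frame chain \eqref{tokens} of depth $2^L$ in each of $H$ heads, such that for every $\beta\in(0,2]$ and every stack of $L$ layers of bandwidth $B$,
\begin{align}
\E\|\hat o-o_T\|^2\ \ge\ \Big(1-C_L\,\frac{B+Hd}{H\,d^{1+\varepsilon_L}}\Big)\,\E\|o_T\|^2.
\end{align}
(Proof in Appendix \ref{app-main}.)
\end{theorem}

To explain even a constant fraction of the variance of a delta-rule layer of width $Hd$, a Transformer of width $D$ and precision $p$ therefore needs $Dp=\Omega_L(Hd^{1+\varepsilon_L})$ as $d\to\infty$. This holds for all weights, and so for every training procedure.

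{\bf Intuition:} We choose the block lengths so that $n_jn_{j+1}$, the number of entries of $X_j$, is much larger than the information bound $Bn_{j-1}$ of Proposition \ref{cone}. Taking logarithms in this condition produces the Fibonacci recursion. The copies of $X_j$ then behave like independent frames, and together they fill $\R^{n_{j+1}}$. Hence the vectors that reach $X_m$ point in almost every direction. Correct outputs on all of them would reveal most of $X_m$, which the record cannot do.

\section{Doubling mechanism}\label{doubling}

One more layer removes the difficulty. The construction is the pointer doubling of \cite{sanford}, applied to linear maps. Give token $i$ of block $j\ge1$ the positional code $p_t=e_{j,i}$, and give the final token and the padding the code $0$. Each token also carries a pointer $z_t$ and a result $w_t$. Initially $w_t=v_t$, and
\[
z_t=0\ \text{ in block } m,\qquad z_t=p_t-\sqrt2\,k_t=X_je_{j,i}\ \text{ in blocks }1\le j<m,\qquad z_T=e_{1,1}.
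\]
Every layer performs the linear attention step
\begin{align}
z_t'=\sum_{s\le t}\langle z_t,p_s\rangle\,z_s,\qquad w_t'=w_t+\sum_{s\le t}\langle z_t,p_s\rangle\,w_s. \label{double}
\end{align}

\begin{proposition}\label{upper}
On a frame chain of depth $m$, we have $w_T=y$ after $\lfloor\log_2m\rfloor+1$ layers \eqref{double}. For $T\ge d$, the same number of softmax layers, of width $O(d)$ and precision $O_m(\log T)$, computes $y$ to within $1/T$. (Proof in Appendix \ref{app-rest}.)
\end{proposition}

Theorem \ref{main} shows that this number of layers cannot be lowered at width $d^{1+o(1)}$ when $m$ is a power of two. The same follows for other $m$ by prepending square frames to a hard chain and conditioning on them.

\section{Consequences}\label{consequences}

\subsection{In-context learning}

Equation \eqref{delta} is one pass of stochastic gradient descent on the losses $\frac12\|Sk_t-v_t\|^2$. Theorem \ref{main} thus says that attention of fixed depth and near-linear width cannot run one epoch of SGD in context. Our method also applies to the exact solution of the regression problem.

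\begin{theorem}\label{regression}
Let $L$ and $d$ be as in Theorem \ref{main}, let $\gamma>1$, and put $\theta=(\gamma-1)/(\gamma+1)$. There is a distribution on prompts $(k_1,v_1),\dots,(k_d,v_d),q$ with vectors in $\R^d$, in which $\|v_t\|\le1$, $\|q\|=1$, and the matrix of keys has condition number at most $\gamma$, such that the following holds. If $S$ is the matrix with $Sk_t=v_t$ for all $t$, then every stack of $L$ layers of bandwidth $B$ satisfies
\begin{align}
\E\|\hat o-Sq\|^2\ \ge\ \Big(1-C_L\,\frac{B+d}{d^{1+\varepsilon_L}}\Big)\,\theta^{\,2(2^L-1)}.
\end{align}
(Proof in Appendix \ref{app-rest}.)
\end{theorem}

For fixed $\gamma\ge2$ and $\delta\le1/2$, and $d\to\infty$, reaching root mean squared error $\delta$ at bandwidth $d^{1+o(1)}$ therefore takes at least $\log_2\gamma+\log_2\log(1/\delta)-O(1)$ layers. This is the order of the iteration count of Newton's method for matrix inversion, which Transformers have been observed and shown to emulate \cite{fu,giannou}. A causal Transformer of this width cannot converge at a higher order.

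\subsection{Hybrid models}

One attention layer of width $O(\log T)$ solves index lookup, for which any recurrent model needs $\Omega(T)$ bits of state \cite{bhattamishra}. At $T=d^3$, this is beyond every fixed stack of delta-rule layers of width $d^{1+o(1)}$ and logarithmic precision. Theorem \ref{main} supplies the opposite direction. A hybrid of width $O(d)$ with one layer of each kind can therefore be simulated by neither pure architecture at fixed depth and width $d^{1+o(1)}$. No complexity assumption is needed.

\section{Analysis}\label{analysis}

The separation is not explained by storage. The key-value cache of the Transformer is at least as large as $S_t$, and the lower bound applies to linear attention with arbitrarily large states. The cause is the feedback term in \eqref{feedback}, which lets a query be transformed by every block on its way back through the sequence.

The result has three limitations. First, $\varepsilon_L$ is doubly exponentially small and $C_L$ is large, so the theorem gives no numerical prediction at practical sizes. One layer of bandwidth $O(d^2\log T)$ can run \eqref{delta} itself. The exponent is thus optimal for $L=1$, and we do not know the right exponent for larger $L$. The conditional separations of \cite{grazzi,olmo} give much larger gaps.

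Second, the stack has to approximate the output vector of the layer. We prove nothing about tasks with a one-bit answer.

Third, the proof uses the causal mask and the fact that the answer is due at time $T$. It does not cover encoders, or decoders that are given many additional tokens.

\section{Conclusion \& Discussion}

Recurrence does more than save resources. A single delta-rule layer computes a map that no fixed number of attention layers of comparable width can approximate, and dependency depth measures exactly how many layers attention needs.

The main remaining question concerns recurrences whose whole state fits in one token, such as an LSTM or a finite automaton. These layers belong to the class \eqref{layer}, so an argument that uses only bandwidth cannot separate them from attention. It would also be useful to know whether each additional delta-rule layer in a hybrid is irreplaceable, as the first one is.

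\section*{Broader Impact}

This work is theoretical. It may inform the choice of layers in sequence models, and the choice of student architectures in distillation. Its bounds are asymptotic and concern constructed inputs, so they should not be read as measurements of any deployed system.

\appendix
\section{Theoretical analysis of depth and width}

\subsection{Notational convention}

We write $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms, and $[R]=\{1,\dots,R\}$. Information is measured in nats. Besides the chain rule and the convexity of relative entropy, we use three standard facts.
\begin{itemize}
\item (Donsker--Varadhan \cite{blm}.) For probability measures $P,Q$ and bounded $f$, we have $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$.
\item (Gaussian concentration \cite{blm}.) If $G$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $\Pr[f(G)>\E f(G)+t]\le e^{-t^2/2}$ for $t\ge0$.
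\item (See \cite{ds}.) An $n\times n$ standard Gaussian matrix satisfies $\E\|G\|_\op\le2\sqrt n$.
\end{itemize}

\subsection{Preliminary results}\label{app-prelim}

\begin{proof}[Proof of Proposition \ref{computes}]
We claim that after block $j\ge1$, the state vanishes on $E_1,\dots,E_{j-1}$ and equals $\beta(\beta/2)^{m-j}X_m\cdots X_j$ on $E_j$. The padding leaves $S=0$, and the remaining keys of block $m$ form an orthonormal basis of $E_m$. So the claim holds for $j=m$.

For $j<m$, the keys of block $j$ are orthonormal and its values are zero. The block therefore replaces $S$ by $S(I-\beta\Pi)$, where $\Pi$ projects onto the span of its keys. This projection vanishes on $E_1,\dots,E_{j-1}$. For $e\in E_j$ we have $\Pi e=(e-X_je)/2$ and $Se=0$, so $S(I-\beta\Pi)e=(\beta/2)SX_je$. This proves the claim.

The last key is orthogonal to the query $e_{1,1}$, so the last update does not affect $o_T$.
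\end{proof}

The next lemma controls random frames about which little information is known. The comparison with Gaussian matrices in its proof is known \cite{tropp}, and we include the short argument.

\begin{lemma}\label{frames}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] If $X$ is a uniformly random $n\times n$ orthogonal matrix and $W$ is any random variable, then
\[\E\big\|\E[X\mid W]\big\|_F^2\le6\,I(X;W)/n.\]
\item[(ii)] Let $R$ divide $n$, and let $P$ be the law of the $n\times n$ matrix formed by $R$ independent uniform $n\times(n/R)$ frames placed side by side. Let $Z$ have law $Q$, and let $A$ be a random symmetric matrix with $0\preceq A\preceq I$, which may depend on $Z$. Then
\[\E\tr(Z^\top AZ)\le32\,\E\tr A+48\,\KL(Q\|P)/n+48.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be an $n\times\ell$ standard Gaussian matrix with $\ell\le n$, and let $G=X\Sigma$ be its polar decomposition, with $\Sigma=(G^\top G)^{1/2}$. By invariance under left multiplication by orthogonal matrices, $X$ is a uniform frame independent of $\Sigma$. By invariance under right multiplication, $\E\Sigma=cI$ for some $c>0$. We have $\E\tr\Sigma^2=\ell n$ and $\E\tr\Sigma^4=\ell n(\ell+n+1)\le3\ell n^2$. H\"older's inequality gives
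\[(\ell n)^3\le(\E\tr\Sigma)^2\,\E\tr\Sigma^4\le(c\ell)^2\cdot3\ell n^2,\]
so $c^2\ge n/3$. Moreover $\E[G\mid X]=cX$. Apply this to each of the $R$ frames, with $\ell=n/R$. By Jensen's inequality, every convex $\Phi$ satisfies
\begin{align}
\E_P\,\Phi(Z)\le\E\,\Phi(G/c), \label{convex}
\end{align}
where $G$ is now an $n\times n$ standard Gaussian matrix.

(i) Taking $R=1$ in \eqref{convex} gives $\log\E e^{\langle M,X\rangle}\le3\|M\|_F^2/(2n)$ for every matrix $M$. Let $Q$ be the conditional law of $X$ given $W$, and let $\bar X$ be its mean. The Donsker--Varadhan inequality with $M=(n/3)\bar X$ gives
\[\tfrac n3\|\bar X\|_F^2\le\KL(Q\|P)+\tfrac n6\|\bar X\|_F^2.\]
Averaging over $W$ proves the claim.

(ii) Let $f(G)$ be the Frobenius distance from $G$ to the set $\{\|\cdot\|_\op\le2\sqrt n\}$. Truncating singular values shows that $f(G)^2\le n(\|G\|_\op-2\sqrt n)_+^2$, so concentration of $\|G\|_\op$ gives $(\E f)^2\le\E f^2\le2n$. Since $f$ is $1$-Lipschitz, $\xi=(f-\E f)_+$ satisfies $\Pr[\xi>t]\le e^{-t^2/2}$, and hence $\E e^{\xi^2/4}\le2$. From $f^2\le4n+2\xi^2$ we obtain
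\[\E e^{f^2/8}\le2e^{n/2}\le e^n.\]

Let $\Delta(Z)$ be the Frobenius distance from $Z$ to the set $\{\|\cdot\|_\op\le4\}$. This is a nonnegative convex function. As $4c\ge2\sqrt n$, we have $\Delta(G/c)^2\le f(G)^2/c^2\le3f(G)^2/n$. Then \eqref{convex} gives $\E_Pe^{n\Delta^2/24}\le e^n$, and the Donsker--Varadhan inequality gives
\[\E_Q\Delta^2\le24\,\KL(Q\|P)/n+24.\]
Finally, write $Z=Z'+Z''$ with $\|Z'\|_\op\le4$ and $\|Z''\|_F=\Delta(Z)$. Then, pointwise,
\[\tr(Z^\top AZ)\le2\|A^{1/2}Z'\|_F^2+2\|A^{1/2}Z''\|_F^2\le32\tr A+2\Delta(Z)^2.\qedhere\]
\end{proof}

\subsection{General chain case}\label{app-cone}

This subsection proves Proposition \ref{cone}.

\subsubsection{Splitting a layer}

For an input $x=(x_1,\dots,x_m)$, let $Y_i^r(x)$ be the tuple of states of block $i$ after $r$ layers. By causality it depends only on $x_{\ge i}$. For $r\ge1$ and $i\le g<m$, let $M_{i,g}^r(x)$ be the tuple of accumulators of the positions of block $i$ in layer $r$, after they have passed over blocks $m,\dots,g+1$. It consists of $Bn_i$ bits. Two facts follow directly from \eqref{layer}:
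\begin{align}
&M_{i,g}^r\ \text{ is a function of }\ Y_i^{r-1}\ \text{ and }\ x_{>g}, \label{split1}\\
&Y_i^r\ \text{ is a function of }\ M_{i,g}^r\ \text{ and }\ Y_i^{r-1},\dots,Y_g^{r-1}. \label{split2}
\end{align}

\subsubsection{Constructing the record}

We proceed in stages $j=1,\dots,m$. At stage $j$, the copies of $X_1,\dots,X_{j-1}$ have been drawn, and they are part of $W_j$. For $a=(a_0,\dots,a_{j-1})\in\prod_{h<j}[R_h]$, put
\[x^{(j)}(a)=(X_1^{a_1},\dots,X_{j-1}^{a_{j-1}},X_j,\dots,X_m).\]
The index $a_0$ takes only one value. We maintain two invariants.
\begin{enumerate}
\item[(A)] Every $x^{(j)}(a)$ has the law of $(X_1,\dots,X_m)$.
\item[(B)] For all $i,r\ge0$ with $i+2^r\le j$, there is a function $\Psi$ such that almost surely, for all $a$,
\[Y_i^r(x^{(j)}(a))=\Psi(W_j;\,a_i,\dots,a_{i+2^r-1}).\]
\end{enumerate}
At stage $1$ we take $W_1$ constant. Both invariants hold, since block $0$ is a fixed token.

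Now let $j\ge2$. Draw $R_{j-1}$ independent samples from the conditional law of $X_{j-1}$ given $(W_{j-1},X_{\ge j})$. These are the copies of $X_{j-1}$, and property (a) holds by construction. For each $b$, the triples
\[(W_{j-1},X_{j-1}^b,X_{\ge j})\qquad\text{and}\qquad(W_{j-1},X_{j-1},X_{\ge j})\]
have the same law. The invariants of stage $j-1$ are statements about the law of the second triple, so they hold for the first as well. This gives (A) at stage $j$. It also gives (B) for all pairs with $i+2^r\le j-1$, with $W_{j-1}$ in place of $W_j$.

It remains to treat the pairs with $i+2^r=j$. For each $r\ge1$ with $2^r\le j$, put
\[i=j-2^r,\qquad g=j-2^{r-1}.\]
There are at most $L$ such $r$, and $1\le g\le j-1$. Since $i+2^{r-1}=g\le j-1$, the part of (B) already established shows that $Y_i^{r-1}(x^{(j)}(a))$ depends on $a$ only through $a_i,\dots,a_{g-1}$. By \eqref{split1}, $M_{i,g}^r(x^{(j)}(a))$ therefore depends on $a$ only through the indices $a_h$ with $i\le h<j$ and $h\ne g$. Its values for all $a$ can be listed in a table of
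\begin{align}
Bn_i\cdot\frac1{R_g}\prod_{h=i}^{j-1}R_h=\frac{Bn_j}{R_g}\le\frac{Bn_j}{R_{j-1}} \label{cost}
\end{align}
bits. Let $W_j$ consist of $W_{j-1}$, the copies of $X_{j-1}$, and these tables.

We verify (B) for $i+2^r=j$ by induction on $r$. For $r=0$, the tokens of block $j-1$ are a function of $X_{j-1}^{a_{j-1}}$. For $r\ge1$, use \eqref{split2}. The accumulators $M_{i,g}^r$ are read from the table, at an address determined by $a_i,\dots,a_{j-1}$. For $i\le h\le g$ we have $h+2^{r-1}\le j$, so $Y_h^{r-1}$ is also determined by $W_j$ and $a_i,\dots,a_{j-1}$. This completes stage $j$.

At stage $m=2^L$, invariant (A) is property (b). Invariant (B) with $i=0$ and $r=L$ gives property (c).

\subsubsection{Estimating the information}

Put $D_j=I(W_j;X_{\ge j})$, so that $D_1=0$. Fix $j\ge2$, and abbreviate $W=W_{j-1}$, $X=X_{j-1}$, $U=X_{\ge j}$ and $R=R_{j-1}$. The copies are independent given $(W,U)$, so
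\[I(X^b;U\mid W,X^{<b})\le I(X^b;U,X^{<b}\mid W)=I(X;U\mid W).\]
By the chain rule,
\[I(W,X^1,\dots,X^R;U)\le I(W;U)+R\,I(X;U\mid W)\le R\,I(W,X;U).\]
Since $X$ and $U$ are independent, $I(W,X;U)=I(W;U\mid X)\le D_{j-1}$. Adding the tables increases the information by at most their total length, so \eqref{cost} yields
\[D_j\le R_{j-1}D_{j-1}+\frac{LBn_j}{R_{j-1}},\qquad\text{that is,}\qquad\frac{D_j}{n_j}\le\frac{D_{j-1}}{n_{j-1}}+\frac{LB}{R_{j-1}}.\]
Summing and using $R_1\ge\dots\ge R_{j-1}$ gives $D_j\le mLB\,n_j/R_{j-1}=mLB\,n_{j-1}$. This is property (d). \qed

\subsection{Delta rule case}\label{app-main}

\subsubsection{Choosing the block lengths}

Let $m=2^L$ and let $N\ge2$ be an integer. Put $n_0=1$ and
\begin{align}
n_j=N^{F_{m+1}-F_{m+2-j}}\qquad(1\le j\le m+1). \label{sizes}
\end{align}
Then $n_1=1$ and $n_m=n_{m+1}=n:=N^{1/\varepsilon_L}$. For $1\le j<m$, the ratios $R_j=n_{j+1}/n_j=N^{F_{m-j}}$ are nonincreasing integers, each at least $N$. In particular, $1+n_1+\dots+n_m\le2n$. Since $nN=N^{F_{m+1}}$, the Fibonacci recursion gives
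\begin{align}
n_jn_{j+1}=nN\,n_{j-1}\qquad(2\le j\le m). \label{fib}
\end{align}

\subsubsection{Estimating the explained variance}

\begin{proposition}\label{product}
Take $H$ independent frame chains of sizes \eqref{sizes}, and let $\mathbf y$ be the concatenation of their targets. Consider any chain input with these block lengths in which block $j$ is a function of the $H$ frames of index $j$. Then every stack of $L$ layers of bandwidth $B$ satisfies
\[\frac1H\,\E\|\hat o-\mathbf y\|^2\ \ge\ 1-2\cdot32^m\,\frac{mLB/H+n}{nN}.\]
\end{proposition}

\begin{proof}
Apply Proposition \ref{cone} to the $H$-tuples $\mathbf X_1,\dots,\mathbf X_m$ of frames. Fix one head. Write $X_j$ and $X_j^b$ for its frames and their copies, $y$ for its target, and $\hat y$ for its part of the output. Put
\[I_j=I(X_j;W_j,\mathbf X_{>j}),\qquad\bar X=\E[X_m\mid W_m],\qquad u_a=X_{m-1}^{a_{m-1}}\cdots X_1^{a_1}.\]
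By (c), the unit vector $u_a$ and the output $\hat y_a$ on the input $x(a)$ are both determined by $W_m$. Given $W_m$, the target $X_mu_a$ is a unit vector with mean $\bar Xu_a$. Hence
\[\E\big[\|\hat y_a-X_mu_a\|^2\bigm|W_m\big]\ge1-\|\bar Xu_a\|^2.\]
By (b), the expectation of the left side equals $\E\|\hat y-y\|^2$ for every $a$.

Define matrices $A_j$ of size $n_j\times n_j$ by
\[A_m=\bar X^\top\bar X,\qquad A_j=\frac1{R_j}\sum_{b=1}^{R_j}(X_j^b)^\top A_{j+1}X_j^b\quad(1\le j<m),\]
and let $\alpha_j=\E\tr A_j/n_j$. We have $0\preceq A_j\preceq I$, because $\|\bar X\|_\op\le1$ and the copies are frames. The scalar $A_1$ is the average of $\|\bar Xu_a\|^2$ over all $a$. Therefore
\begin{align}
\E\|\hat y-y\|^2\ge1-\alpha_1. \label{err}
\end{align}

Lemma \ref{frames}(i) gives $\alpha_m\le6I_m/(n_mn_{m+1})$. For $j<m$, let $Z_j=[X_j^1\,|\cdots|\,X_j^{R_j}]$. This is a square matrix of size $n_{j+1}$, and
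\[\frac{\tr A_j}{n_j}=\frac{\tr(Z_j^\top A_{j+1}Z_j)}{n_{j+1}}.\]
By (a), the conditional law of $Z_j$ given $(W_j,\mathbf X_{>j})$ is a product measure. Its relative entropy with respect to $R_j$ independent uniform frames has expectation $R_jI_j$. By convexity, the unconditional law of $Z_j$ has relative entropy at most $R_jI_j$. Lemma \ref{frames}(ii) and $n_{j+1}\ge N$ now give
\[\alpha_j\le32\,\alpha_{j+1}+\frac{48I_j}{n_jn_{j+1}}+\frac{48}N.\]
Unrolling this recursion,
\begin{align}
\alpha_1\le48\sum_{j=1}^m32^{j-1}\Big(\frac{I_j}{n_jn_{j+1}}+\frac1N\Big). \label{unrolled}
\end{align}

The $H$ frames in $\mathbf X_j$ are independent, so the sum of $I_j$ over the heads is at most
\[I(\mathbf X_j;W_j,\mathbf X_{>j})=I(\mathbf X_j;W_j\mid\mathbf X_{>j})\le I(W_j;\mathbf X_{\ge j}).\]
By (d) and \eqref{fib}, the average of $I_j/(n_jn_{j+1})$ over the heads is at most $mLB/(HnN)$. Averaging \eqref{err} and \eqref{unrolled} over the heads, and using $48\sum_{j=1}^m32^{j-1}\le2\cdot32^m$, completes the proof.
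\end{proof}

\subsubsection{Putting it all together}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\varepsilon=\varepsilon_L$ and take $N=\lfloor(d/2)^\varepsilon\rfloor$, which is at least $2$. Then $2n\le d$, so the subspaces $E_j$ fit in $\R^d$ and the blocks fit in $T$ tokens. Since $N\ge(d/2)^\varepsilon/2$ and $\varepsilon\le1$,
\[nN=N^{1+1/\varepsilon}\ge2^{-3-1/\varepsilon}\,d^{1+\varepsilon}.\]
By Proposition \ref{computes}, $o_T=2(\beta/2)^m\mathbf y$, where $\|\mathbf y\|^2=H$. Apply Proposition \ref{product} to the output of the stack divided by $2(\beta/2)^m$. The theorem follows with $C_L=mL\,2^{5m+4+1/\varepsilon}$.
\end{proof}

\subsection{Doubling and least squares}\label{app-rest}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $X_0$ map a formal basis vector $e_{0,1}$ to $e_{1,1}$. We claim that after $r$ layers, token $i$ of block $j$ holds
\[(z,w)=\begin{cases}(X_{j+2^r-1}\cdots X_je_{j,i},\ 0)&\text{if }j+2^r\le m,\\ (0,\ X_m\cdots X_je_{j,i})&\text{otherwise.}\end{cases}\]
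This is true for $r=0$. A token in the second case is left unchanged by \eqref{double}. A token in the first case has $z\in E_{j+2^r}$. The next layer then combines the contents of the earlier block $j+2^r$, with the coordinates of $z$ as weights. By linearity, this gives the claim for $r+1$. Taking $j=0$ and $2^r>m$ gives $w_T=y$.

For softmax attention, use two heads with values $(z_s,w_s)$, one with scores $\eta\langle z_t,p_s\rangle$ and one with scores $0$. Both denominators are functions of $t$ and $z_t$, so the position-wise map can recover both numerators. Their difference, divided by $\eta$, equals the sums in \eqref{double} up to an error $O(\eta T)$. On bounded states, each layer magnifies earlier errors by at most a factor $T^{O(1)}$. It thus suffices to take $\eta=T^{-C}$ and precision $C'\log T$, with $C$ and $C'$ large enough in terms of $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regression}]
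Use the frame chain of Theorem \ref{main} with $H=1$. Let block $m$ consist of the pairs $(e,0)$, for $e$ in an orthonormal basis of $(E_1\oplus\dots\oplus E_m)^\perp$, followed by the pairs $(e_{m,i},X_me_{m,i})$. For $1\le j<m$, let block $j$ consist of the pairs $(e_{j,i}-\theta X_je_{j,i},\,0)$. Let block $0$ be the query $q=e_{1,1}$.

Up to an orthogonal transformation, the matrix of keys is $I-\theta J$, where $J$ acts as $X_j$ on $E_j$ for $j<m$ and vanishes on the orthogonal complement of these subspaces. Since $\|J\|_\op\le1$, the condition number is at most $(1+\theta)/(1-\theta)=\gamma$.

The solution satisfies $Se=X_me$ on $E_m$, and $Se=\theta SX_je$ on $E_j$ for $j<m$. Hence $Sq=\theta^{m-1}y$. Apply Proposition \ref{product} to $\hat o/\theta^{m-1}$, and bound $nN$ as in the proof of Theorem \ref{main}.
\end{proof}

\end{document}
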